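# The Geometry of a Special Regressor and the Rate of Convergence in Semiparametric Network Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how precisely homophily can be estimated from one network when identification comes from a special regressor built from the attributes of the two agents. The model has additive unobserved heterogeneity and mean-zero disturbances whose distribution is unknown and may differ across agents. There are two contributions. First, I show that with $n$ agents the dyadic rate $n$ is attainable if and only if the dyads admit a signed reweighting that makes the special regressor uniform and independent of the attribute at each endpoint. For a distance, such a reweighting exists on convex domains of dimension two or more. On the line, for unimodal attribute densities, it exists exactly when Krein's logarithmic integral is finite. For a bounded scalar attribute the optimal rate is only $\sqrt n$. Second, I introduce a tetrad estimator that attains the dyadic rate whenever any estimator can, and the rate $\sqrt n$ always. With discrete covariates it needs no density estimate, bandwidth or trimming.

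*Keywords:* Network formation, Special regressor, Optimal rates, Balancing weights, Krein's condition.

## 1 Introduction

Network data look abundant, since $n$ agents generate $n(n-1)/2$ linking decisions. Whether these carry the information of $n^2$ observations or only of $n$ depends on how unobserved traits affect links. In the logit model of Graham (2017), homophily can be estimated at the dyadic rate $n$. I ask when this rate survives if the logistic assumption is replaced by a special regressor.

I work with the linking equation of Candelaria (2020),

$$D_{ij}=\mathbf 1\left[v_{ij}+W_{ij}'\theta_0+A_i+A_j-U_{ij}\ge 0\right],\qquad v_{ij}=g(v_i,v_j).\tag{1}$$

Here $W_{ij}$ contains observed dyad attributes, $A_i$ is unobserved, and the disturbance $U_{ij}$ may be heteroskedastic in observed and unobserved traits. The special regressor $v_{ij}$ is excluded from the distribution of the unobservables and has a large support.

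A cross-sectional special regressor is drawn afresh for each observation. In (1), all of its values are computed from $n$ attributes, and different agents face different distributions of it. The function $g$ plays no role in the identification argument beyond the support condition, but it turns out to determine the rate.

The first contribution is a necessary and sufficient condition for the dyadic rate, namely the existence of a *balancing weight*. I then resolve this condition for the usual specifications. Geographic distance delivers the rate $n$. An age difference delivers only $\sqrt n$, for every estimator, even if the distribution of the regressors is known. For differences of unbounded scalar attributes the tails decide: Student-$t$ attributes give the rate $n$, and Gaussian attributes give $n^{1/2+o(1)}$.

The second contribution is a closed-form tetrad estimator that attains the dyadic rate whenever it is attainable. I derive its limit distribution when the distribution of the regressors is known. I also show how to compute its weights from the data without knowing which case holds.

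I now place these results in the literature.

The closest work is Candelaria (2020), who brought the special regressor of Lewbel (2000) and Honoré and Lewbel (2002) to networks. The model and the tetrad contrast are taken from that paper. Its Theorem 4.2 reports the dyadic rate for dense networks under further smoothness and tuning conditions. Its model has a scalar $v_i$, while its simulations draw $v_{ij}$ directly at the dyad level. My lower bounds show that this difference matters, since the identifying assumptions do not support the dyadic rate in the common scalar specifications. Qu, Chen, Yan and Chen (2024) develop a special regressor estimator for directed networks. I know of no earlier result that ties the attainable rate to the way the regressor is built.

Toth (2017) and Gao (2020) leave the disturbance distribution unspecified but common to all dyads. My lower bounds use agent-specific distributions and do not apply to those models. Zeleneev (2026) allows nonadditive heterogeneity in the mean, whereas here the mean is exactly additive.

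Khan and Tamer (2010) show that inverse density weighting can be slow because the weights explode. That mechanism is absent here, because the density of $v_{ij}$ is bounded away from zero where it is used. Graham, Niu and Powell (2021) obtain lower bounds for nonparametric dyadic regression by hiding a perturbation in agent-level noise, and I borrow this device. Sbai Sassi (2024) removes agent-level noise from a linear dyadic regression with interactive effects.

The duality behind my characterization is in the spirit of van der Vaart (1991). The data-driven weights follow the minimax balancing approach of Zubizarreta (2015) and Hirshberg and Wager (2021). The Fourier tools are due to Paley and Wiener (1934), Ingham (1934) and Nazarov (1993).

Section 2 describes the model and Section 3 characterizes the attainable rates. Section 4 presents the estimator, Section 5 collects examples, and Section 6 concludes. Proofs are in the appendices.

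## 2 Network formation model

The researcher observes an undirected network on $n$ agents, generated by (1), and the attributes $(v_i,X_i)$ of each agent. The attribute $v_i$ lies in a Borel set $\mathcal V\subseteq\mathbb R^d$. The functions $g$ and $W$, with $W_{ij}=W(X_i,X_j)\in\mathbb R^K$, are known, measurable and symmetric.

Each agent also has unobserved traits $(A_i,B_i)$. The scalar $A_i$ shifts the value of her links. The trait $B_i$, which takes values in an arbitrary standard Borel space, affects only the shape of her disturbances. For instance, some students may choose friends more erratically than others.

### 2.1 Notation

Write $\zeta_i=(X_i,A_i,B_i)$ and let $\mu$ be the law of $v_i$. Define the threshold $T_{ij}=U_{ij}-W_{ij}'\theta_0-A_i-A_j$, so that $D_{ij}=\mathbf 1[v_{ij}\ge T_{ij}]$.

A tetrad $\sigma=(i,j,k,l)$ is an ordered list of four distinct agents. There are $m_n=4!\binom n4$ tetrads. Let

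$$\tilde W_\sigma=W_{ik}-W_{il}-W_{jk}+W_{jl},\qquad \Gamma_0=\mathbb E[\tilde W_\sigma\tilde W_\sigma'].$$

The letter $C$ denotes constants that do not depend on $n$ and may change from line to line.

## 3 Attainable rates

### 3.1 Characterization: balancing weights

**Assumption 3.1.1.** The pairs $(v_i,\zeta_i)$ are i.i.d., and $v_i$ is independent of $(A_i,B_i)$ given $X_i$.

**Assumption 3.1.2.** Given all $(v_k,\zeta_k)$, the disturbances $U_{ij}=U_{ji}$, $i<j$, are independent. Each has mean zero and a law that is a symmetric function of $(\zeta_i,\zeta_j)$ alone.

These two assumptions state the exclusion and mean restrictions at the level of agents. They imply the dyad-level restrictions of Candelaria (2020), and they leave the dependence between $X_i$ and $(A_i,B_i)$ free. That paper has no separate $B_i$, but lets the law of $U_{ij}$ depend on $(A_i,A_j)$. Remark B.1 shows that my lower bounds carry over to that formulation in worst-case form.

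**Assumption 3.1.3.** Almost surely $T_{ij}\in I=[a,b]$, a known compact interval.

**Assumption 3.1.4.**

1. On $I$, the law of $v_{ij}$ has a Lebesgue density $f_g$ that is bounded away from zero.
2. Given $X_i=x$, $v_i$ has a density $f(s\mid x)$ with respect to $\mu$ that is bounded away from zero, uniformly in $(s,x)$.
3. $W$ is bounded and $\Gamma_0$ is nonsingular.

Assumption 3.1.3 and part 1 of Assumption 3.1.4 form a favorable version of the large support condition. Part 2 is an overlap condition, used only for the upper bounds. Part 3 is the usual rank condition.

I call $g$, $W$, $I$ and the law of $(v_i,X_i)$ the *design*. Fix a design satisfying Assumption 3.1.4, and let $\mathcal P$ be the set of structures with this design that satisfy Assumptions 3.1.1–3.1.3. These assumptions are maintained throughout.

Let $G_{ij}$ be the distribution function of $T_{ij}$ given $(\zeta_i,\zeta_j)$. The link probability is $p_{ij}=G_{ij}(v_{ij})$, and integration by parts gives the identity behind Lewbel's method,

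$$M_{ij}:=\int_I G_{ij}(r)\,dr=b-\mathbb E[T_{ij}\mid\zeta_i,\zeta_j]=b+W_{ij}'\theta_0+A_i+A_j.\tag{2}$$

**Definition 1.** A rate $\tau_n\to\infty$ is *attainable* if some estimator, which may depend on the design, satisfies $\tau_n(\hat\theta_n-\theta_0)=O_p(1)$ under every $P\in\mathcal P$.

No uniformity over $\mathcal P$ is required, which strengthens the impossibility results.

**Definition 2.** A symmetric function $w\in L^2(\mu\otimes\mu)$ that vanishes where $g\notin I$ is a *balancing weight* if there is $\rho\in L^2(\mu)$ with $\int\rho\,d\mu=1$ such that, for $\mu$-almost every $s$,

$$\int w(s,t)\,h(g(s,t))\,\mu(dt)=\rho(s)\int_I h(r)\,dr\quad\text{for all bounded Borel }h.\tag{3}$$

Both sides of (3) are finite signed measures acting on $h$. It therefore suffices to verify (3) almost everywhere for each $h$ in a countable determining class.

When $w\ge0$, condition (3) says that among the reweighted dyads $v_{ij}$ is uniform on $I$, independent of $v_i$, and independent of $v_j$. Negative weights are allowed. The *inverse density pair*

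$$w=\mathbf 1[g\in I]/f_g(g),\qquad\rho=1,\tag{4}$$

satisfies (3) after integration over $s$, but generally not for each $s$.

**Theorem 3.1.**

1. *The rate $\sqrt n$ is attainable, and every attainable rate is $O(n)$.*
2. *If a balancing weight exists, the rate $n$ is attainable. If none exists, every attainable rate is $o(n)$.*

*Proof.* Appendix A.1.

The condition involves only $g$, $\mu$ and $I$. To see how it can fail, let $g(s,t)=s+t$ and $G_{ij}=G+(B_i+B_j)\beta'$. Here $B_i$ is scalar and $\beta'$ is the derivative of a smooth bump with integral one, so $B_i$ changes the variance of the disturbance but not its mean.

Replacing $B_i$ by $B_i+\epsilon v_i$ adds $\epsilon v_{ij}\beta'(v_{ij})$ to each link probability. This is also the effect of a change in $G$ that shifts its mean by $\epsilon$. The exclusion restriction forbids correlation between $B_i$ and $v_i$ in the population, but $n$ agents display a chance correlation of order $n^{-1/2}$. Observing more links among the same agents cannot remove it.

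### 3.2 Distances and other specifications

Consider first $g(s,t)=\ell(\|s-t\|)$, where $\ell$ is smooth on $(0,\infty)$ with a nonvanishing derivative. This covers negative distance, squared distance and log distance. Let $I=\ell([\underline r,\bar r])$ with $0<\underline r<\bar r$, and let $\mu$ have a Lebesgue density $f_v$.

**Theorem 3.2.**

1. *Let $d\ge2$. If $f_v$ is bounded away from zero on compact subsets of some open convex set of diameter greater than $\bar r$, then a bounded balancing weight exists.*
2. *Let $d=1$. A balancing weight exists only if*
$$\int_{-\infty}^{\infty}\frac{\log f_v(s)}{1+s^2}\,ds>-\infty.\tag{5}$$
*If $f_v$ is unimodal, (5) is also sufficient.*
3. *Let $d=1$, and let $L_n\ge1$ satisfy $nP(|v_1|>L_n)\to0$. There is a constant $C$ such that every attainable rate is $O(\sqrt n\,e^{CL_n})$. In particular, $\sqrt n$ is optimal when $v_i$ is bounded.*

*Proof.* Appendix A.2.

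The diameter condition in part 1 is essentially the support condition. Inequality (5) is Krein's condition, familiar from the moment problem.

The role of the dimension can be seen by joining two points whenever they are at distance $r$. A balancing weight puts masses on the edges of this graph, and the totals at the vertices must be the same for every $r$. On the line the graph is a union of paths, so the alternating sum of the totals along each path must vanish. This forces $\rho f_v$ to have a compactly supported Fourier transform, and such a function cannot decay quickly. In the plane, two fixed points can be joined by a walk with an odd number of steps of any given length. Alternating signs along that walk leave mass only at its two ends.

The next result covers specifications used to model complementarities.

**Theorem 3.3.** *Let $d=1$.*

1. *If $g$ is strictly increasing in each argument, no balancing weight exists, whatever $\mu$ is.*
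2. *If $g(s,t)=s+t$ and $\mathbb E v_1^2<\infty$, or if $g(s,t)=st$ and $\mathbb E\log^2|v_1|<\infty$, every attainable rate is $O(\sqrt n)$.*

*Proof.* Appendix A.3.

## 4 Inference

Given symmetric dyad weights $w_{ij}$ and agent weights $\rho_i$, define $\hat\theta_n=\hat\Gamma_n^{-1}\hat\Psi_n$, where

$$\hat\Gamma_n=\frac1{m_n}\sum_\sigma\rho_i\rho_j\rho_k\rho_l\,\tilde W_\sigma\tilde W_\sigma',\qquad \hat\Psi_n=\frac4{m_n}\sum_\sigma\rho_j\rho_l\,w_{ik}D_{ik}\,\tilde W_\sigma.\tag{6}$$

Set $\hat\theta_n=0$ if $\hat\Gamma_n$ is singular.

### 4.1 Rate of convergence

When the design is known, take a pair $(w,\rho)$ and put

$$w_{ij}=\frac{w(v_i,v_j)}{f(v_i\mid X_i)f(v_j\mid X_j)},\qquad\rho_i=\frac{\rho(v_i)}{f(v_i\mid X_i)}.\tag{7}$$

**Theorem 4.1.** *If $w$ is a balancing weight, then for all $z>0$,*
$$\sup_{P\in\mathcal P}P\left(n\|\hat\theta_n-\theta_0\|>z\right)\le C\left(z^{-2}+n^{-1}\right).$$
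*For the pair (4), the same bound holds with $\sqrt n\,\|\hat\theta_n-\theta_0\|$ on the left.*

*Proof.* Appendix A.4.

When the law of $(v_i,X_i)$ is unknown, the weights can be balanced directly in the sample.

**Assumption 4.1.1.** There is a known finite partition of the values of $X_i$ into cells of positive probability such that $f(s\mid x)$ depends on $x$ only through its cell.

This holds automatically when $X_i$ takes finitely many values. It also holds for arbitrary $X_i$ independent of $v_i$.

Write $i\in c$ if $X_i$ lies in cell $c$, and let $n_c$ count those agents. Consider arrays with $w_{ij}=w_{ji}$, $w_{ii}=0$, and $\sum_{i\in c}\rho_i=n_c$ for every cell. For $r\in I$, measure their imbalance by

$$\xi_{ij}(r)=w_{ij}\mathbf 1[v_{ij}\ge r]-\rho_i\rho_j(b-r),\qquad \bar\xi_{ic}=\frac1n\sum_{j\in c}\xi_{ij},\qquad \bar\xi_{cc'}=\frac1n\sum_{i\in c}\bar\xi_{ic'}.$$

With suprema taken over $I$, let

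$$R=\frac1n\sum_i\rho_i^2,\qquad Q=\frac1{n^2}\sum_{i,j}w_{ij}^2+\sum_{i,c}\|\bar\xi_{ic}\|_\infty^2+n^2\sum_{c,c'}\|\bar\xi_{cc'}\|_\infty^2.$$

Choose the weights, as measurable functions of the $v_i$ and the cell memberships, to bring

$$\mathcal C_n=R^2(Q+R^3)\tag{8}$$

within a fixed factor of its minimum. Under the constraints, $\bar\xi_{ic}$ is linear in the weights. One can therefore solve the convex problems $\min\{Q:R\le2^k\}$ for $k=0,1,\dots$ and keep the best solution, which is within a factor 32 of the minimum. The search stops once $2^{5(k-1)}$ exceeds the best value found.

**Theorem 4.2.** *Let Assumption 4.1.1 hold and use these weights in (6). Under every $P\in\mathcal P$, $\hat\theta_n-\theta_0=O_p(n^{-1/2})$. If a balancing weight exists, then $\hat\theta_n-\theta_0=O_p(n^{-1})$.*

*Proof.* Appendix A.5.

By Theorem 3.1, this estimator reaches the dyadic rate whenever an estimator that knows the design can.

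### 4.2 Asymptotic distribution

Let $\chi_{ik}=\mathbb E[\tilde W_\sigma\mid X_i,X_k]$. For a fixed $y\in\mathbb R^K$, let $\kappa_{ik}=4y'\Gamma_0^{-1}\chi_{ik}$.

**Theorem 4.3.** *Use the weights (7) with a balancing weight $w$. Then*
$$n\,y'(\hat\theta_n-\theta_0)\Rightarrow\Sigma^{1/2}Z_0+\sum_{k\ge1}\lambda_k(Z_k^2-1),\qquad\Sigma=2\,\mathbb E\left[\kappa_{12}^2w_{12}^2\,p_{12}(1-p_{12})\right].$$
*The $Z_k$ are independent standard normals, and the $\lambda_k$ are the eigenvalues of the kernel $\kappa_{12}(w_{12}p_{12}-\rho_1\rho_2M_{12})$ under the law of $(v_i,\zeta_i)$.*

*Proof.* Appendix A.4.

Thus the limit need not be normal even at the dyadic rate. Limits of this form also arise under two-way clustering (Menzel 2021).

## 5 Examples

Table 1 applies the theorems to familiar designs. On the circle, $v_{ij}$ is already independent of $v_i$, so the pair (4) is balancing. The Gaussian distance entry uses $L_n$ of order $\sqrt{\log n}$.

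**Table 1: Attainable rates**

| Attribute $v_i$ | Regressor $v_{ij}$ | Rate | Theorem |
|---|---|---|---|
| Uniform on a convex planar region, or bivariate Gaussian | Distance | $n$ | 3.2(1) |
| Uniform on a circle | Arc length | $n$ | 3.1 |
| Scalar, Student-$t$ | Distance | $n$ | 3.2(2) |
| Scalar, Laplace, logistic or lognormal | Distance | $o(n)$ | 3.2(2) |
| Scalar, Gaussian | Distance | $n^{1/2+o(1)}$ | 3.2(3) |
| Scalar, bounded | Distance | $\sqrt n$ | 3.2(3) |
| Scalar, Gaussian or lognormal | Sum or product | $\sqrt n$ | 3.3(2) |
| Scalar, any law | Strictly increasing $g$ | $o(n)$ | 3.3(1) |

The entries $o(n)$ are upper limits. The others are optimal rates.

## 6 Conclusion

Special regressors that are equally good for identification can carry very different amounts of information. The dyadic rate is available exactly when a balancing weight exists. For bounded attributes entering through a distance, moving from one dimension to two raises the effective sample size from the number of agents to the number of dyads.

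I have not determined the exact rates in the $o(n)$ entries of Table 1, or the limit distribution under data-driven weights. Sparse networks and unbounded thresholds are also outside this analysis.

## A Appendix

Write $\hat F(u)=\int F(s)e^{-\mathrm ius}ds$. Fix a nonnegative $\beta\in C_c^\infty(a,b)$ with integral one and support away from zero.

Call a Borel function $\psi:\mathcal V\times\mathbb R\to\mathbb R$ a *probe* if, for every $s$, $\psi(s,\cdot)\in C_c^\infty(a,b)$ and $\int\psi(s,r)\,dr=1$, and if

$$J(\psi)^2:=\mathbb E\int\{\partial_r^3\psi(v_1,r)\}^2dr<\infty.$$

Its *defect* is $\Delta_{ij}=\psi(v_i,v_{ij})+\psi(v_j,v_{ij})$. Lemmas B.1 and B.2 turn probes with small defects into lower bounds.

### A.1 Proof of Theorem 3.1

The attainability claims follow from Theorem 4.1. For the bound $O(n)$, apply Lemmas B.1 and B.2 with $\psi=\beta$ and $\delta_n$ a small multiple of $1/n$.

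It remains to treat the case with no balancing weight. Let $\mathcal L$ be the closed span in $L^2(\mu\otimes\mu)$ of the functions

$$\{\phi(s)+\phi(t)\}\,h(g(s,t)),\qquad\phi\text{ bounded Borel},\quad h\in C_c^\infty(a,b),\quad\textstyle\int h=0.$$

Let $w_0$ be the residual from projecting $2\beta(g)$ on $\mathcal L$. It is symmetric and vanishes where $g\notin(a,b)$.

Suppose that $w_0\ne0$. Put $w=2w_0/\|w_0\|^2$ and $\rho(s)=\int w(s,t)\beta(g(s,t))\mu(dt)$. Then $\rho\in L^2(\mu)$ and $\int\rho\,d\mu=1$. Given $h\in C_c^\infty(a,b)$, apply the orthogonality $w\perp\mathcal L$ to $h-\beta\int h$. Since $w$ is symmetric and $\phi$ is arbitrary, (3) follows for this $h$ and almost every $s$. Hence $w$ is a balancing weight, a contradiction.

Therefore $2\beta(g)\in\mathcal L$. For each $\eta>0$ there is then a probe $\psi=\beta-\sum_{k\le N}\phi_kh_k$ with $\mathbb E\Delta_{12}^2\le\eta^2$. With $\delta=z/n$, the bound of Lemma B.1 is at most $Cz(1+J(\psi))/\sqrt n+Cz\eta$.

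Since $\eta$ is arbitrary, the supremum of the total variation distance over $|\epsilon-\epsilon'|\le z/n$ tends to zero for each fixed $z$. It therefore does so along some slowly growing $z_n\to\infty$. By Lemma B.2, every attainable rate is $O(n/z_n)$. ∎

### A.2 Proof of Theorem 3.2

Multiplication by $|\ell'(\|s-t\|)|$ is a bijection from the balancing weights for $\|s-t\|$ to those for $g$. A probe $\psi$ for $\|s-t\|$ gives a probe $\psi^\ell(s,\ell(r))=\psi(s,r)/|\ell'(r)|$ for $g$. Its defect has the same zeros, and $J(\psi^\ell)\le CJ(\psi)$. So assume that $g(s,t)=\|s-t\|$ and $0<a<b$.

**Part 1.** Choose two points of the convex set at distance $\Lambda>b$, and coordinates in which they are $0$ and $\Lambda\mathbf e_1$. Let $N$ be a large integer. For $r\in I$, define $\alpha\in(0,\pi/2)$ by $2Nr(1-\cos\alpha)=\Lambda-r$, and put $\mathbf e_\pm=\cos\alpha\,\mathbf e_1\pm\sin\alpha\,\mathbf e_2$.

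Starting from $0$, take the four steps $r\mathbf e_1,\,-r\mathbf e_+,\,r\mathbf e_1,\,-r\mathbf e_-$ a total of $N$ times, and then one step $r\mathbf e_1$. This gives points

$$x_0=0,\quad x_1,\ \dots,\ x_{4N+1}=\Lambda\mathbf e_1,$$

continuous in $r$, with consecutive distances $r$. All lie within $r\sin\alpha\le\Lambda/\sqrt N$ of the segment $[0,\Lambda\mathbf e_1]$.

Let $\gamma(x)=Ox+u$ be a random rigid motion. Here $O$ has the Haar law on $SO(d)$ conditioned on a small neighborhood of the identity, and $u$ is independent and uniform on a small ball around zero. For large $N$ and small neighborhoods, all points $\gamma x_k$ stay in a compact set on which $f_v$ is bounded away from zero. Define the symmetric signed measure

$$\nu=\frac12\int_I\sum_{k=0}^{4N}(-1)^k\left\{\operatorname{Law}(\gamma x_k,\gamma x_{k+1})+\operatorname{Law}(\gamma x_{k+1},\gamma x_k)\right\}dr.$$

Given $O$, the point $\gamma x_k$ is uniform on a ball. The direction $O(x_{k+1}-x_k)/r$ has a density on the unit sphere that is bounded uniformly in $k$ and $r$. Since $r\ge a>0$, polar coordinates show that $\nu$ has a bounded Lebesgue density. Hence $w=d\nu/d(\mu\otimes\mu)$ exists and is bounded.

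The alternating sum telescopes, so for bounded $\phi$ and $h$,

$$\int\phi(s)h(\|s-t\|)\,d\nu=\tfrac12\,\mathbb E\left[\phi(\gamma x_0)+\phi(\gamma x_{4N+1})\right]\int_Ih.$$

The endpoints do not depend on $r$. Thus (3) holds, with $\rho\mu$ the average of the laws of $\gamma x_0$ and $\gamma x_{4N+1}$.

**Part 2, necessity.** Put $\omega=\rho f_v$ and $m_r(s)=w(s,s+r)f_v(s)f_v(s+r)$. By symmetry of $w$, (3) gives

$$m_r(s)+m_r(s-r)=\omega(s)\quad\text{for almost every }(s,r)\in\mathbb R\times I.\tag{9}$$

For almost every $r$, $m_r$ is integrable and $\hat\omega(u)=(1+e^{-\mathrm iur})\hat m_r(u)$. By continuity, $\hat\omega(\pi l/r)=0$ for all $r\in I$ and all odd integers $l$. These points cover all sufficiently large $|u|$.

So $\hat\omega$ is bounded with compact support, which implies $\omega\in L^2$. Also $\int\omega=1$. Fact B.1 yields $\int|\log|\omega||/(1+s^2)\,ds<\infty$, and in particular $f_v>0$ almost everywhere. Finally,

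$$\log f_v=2\log|\omega|-\log(\rho^2f_v)\ge2\log|\omega|-\rho^2f_v,$$

and $\rho^2f_v$ is integrable. This proves (5).

**Part 2, sufficiency.** Translate the mode to zero. For $u\ge0$, let

$$q(u)=\min\{1,f_v(u+b),f_v(-u-b)\},\qquad\Omega(u)=2\log(1+u)-\log q(u).$$

By unimodality and (5), $\Omega$ is finite and nondecreasing, and $\sum_{k\ge0}2^{-k}\Omega(2^{k+1})<\infty$. Let $N_k$ be the smallest even integer with $N_k\ge\Omega(2^{k+1})$. Choose $k_0$ with $3\sum_{k\ge k_0}N_k2^{-k}<\pi/b$. Following Ingham (1934), let

$$\omega(s)\propto\prod_{k\ge k_0}\left(\frac{\sin(3\cdot2^{-k}s)}{3\cdot2^{-k}s}\right)^{N_k}.$$

For $2^k\le|s|<2^{k+1}$, the $k$th factor is at most $e^{-\Omega(|s|)}$. Hence $0\le\omega(s)\le Cq(|s|)(1+|s|)^{-2}$. The product is the characteristic function of a sum of independent uniform variables supported strictly inside $(-\pi/b,\pi/b)$. So $\omega$ can be normalized to have integral one, and $\hat\omega(u)=0$ for $|u|\ge\pi/b$.

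For $r\in I$, the continuous $2r$-periodic function $\sum_{k\in\mathbb Z}(-1)^k\omega(s+kr)$ has zero Fourier coefficients at even orders. At an odd order $l$ its coefficient is $\hat\omega(\pi l/r)/r=0$. The function therefore vanishes, and we may define

$$m_r(s)=\sum_{k\ge0}(-1)^k\omega(s-kr)=\sum_{k\ge0}(-1)^k\omega(s+r+kr).$$

This satisfies (9). Using the first series for $s\le0$ and the second for $s>0$ gives $|m_r(s)|\le Cq(|s|)/(1+|s|)$.

Set $w(s,s+r)=w(s+r,s)=m_r(s)/\{f_v(s)f_v(s+r)\}$ for $r\in I$, and $w=0$ otherwise. Both densities in the denominator are at least $q(|s|)$, so $\|w\|^2\le C\int(1+|s|)^{-2}ds<\infty$. Equation (9) is then (3) with $\rho=\omega/f_v\in L^2(\mu)$.

**Part 3.** Use the probe of Lemma B.3 with $L=L_n$. All defects vanish unless some $|v_i|$ exceeds $L_n$. The bound of Lemma B.1 is therefore at most $\delta\sqrt n\,e^{CL_n}+nP(|v_1|>L_n)$. Apply Lemma B.2 with $\delta_n=e^{-CL_n}/(4\sqrt n)$. ∎

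### A.3 Proof of Theorem 3.3

**Part 1.** Suppose that $w$ is balancing, and let $\nu=w\cdot(\mu\otimes\mu)$. By (3), the map $(s,t)\mapsto(s,g(s,t))$ sends $\nu$ to $(\rho\mu)\otimes\mathrm{Leb}_I$. This map is a Borel injection, so it sends $|\nu|$ to $(|\rho|\mu)\otimes\mathrm{Leb}_I$.

Draw $(S,S')$ from the normalized measure $|\nu|$. Then $Y=g(S,S')$ is uniform on $I$ and independent of $S$. By symmetry it is also independent of $S'$.

Given $S$, however, $Y$ is nondegenerate and strictly increasing in $S'$. Since $\mathbb E[Y\mid S]$ is constant,

$$\operatorname{Cov}(Y,\arctan S')=\mathbb E\operatorname{Cov}(Y,\arctan S'\mid S)>0,$$

which is a contradiction.

**Part 2.** For the sum and the product respectively, take

$$\psi(s,r)=(2s-r)\beta'(r),\qquad\psi(s,r)=(2\log|s|-\log|r|)\,\{r\beta(r)\}'.$$

In the second case, set $\psi(0,\cdot)=\beta$ on the null set $\{s=0\}$. Integration by parts gives $\int\psi(s,r)\,dr=1$, and the moment conditions give $J(\psi)<\infty$. In both cases $\Delta_{ij}=0$ almost surely. Apply Lemmas B.1 and B.2 with $\delta_n$ a small multiple of $n^{-1/2}$. ∎

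### A.4 Proofs of Theorems 4.1 and 4.3

By (2), $\tilde W_\sigma'\theta_0=M_{ik}-M_{il}-M_{jk}+M_{jl}$. Exchanging $i$ with $j$, or $k$ with $l$, changes the sign of $\tilde W_\sigma$. Hence, for any weights,

$$\hat\Psi_n-\hat\Gamma_n\theta_0=\frac4{m_n}\sum_\sigma H_\sigma,\qquad H_\sigma=\tilde W_\sigma\rho_j\rho_l\,\varepsilon_{ik},\qquad\varepsilon_{ik}=w_{ik}D_{ik}-\rho_i\rho_kM_{ik}.\tag{10}$$

**Part 1: Rates.** Under (7), $\mathbb E[\rho_i\mid\zeta_i]=1$. By overlap, $\rho_i$ and $w_{ik}$ have finite second moments. So $\hat\Gamma_n$ is a U-statistic with mean $\Gamma_0$ and mean squared error $O(1/n)$. Since $0\le M_{ik}\le b-a$, the second moment of $H_\sigma$ is bounded uniformly over $\mathcal P$. By Chebyshev's inequality, it suffices to bound the second moment of (10).

For the pair (4), identity (2) gives $\mathbb E[\varepsilon_{ik}\mid\zeta_i,\zeta_k]=0$, so $\mathbb EH_\sigma=0$. Disjoint tetrads are independent, and the second moment of (10) is $O(1/n)$.

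For a balancing weight, (3) with $h=G_{ik}$ gives the stronger property

$$\mathbb E[\varepsilon_{ik}\mid\zeta_i,\zeta_k,v_i]=\mathbb E[\varepsilon_{ik}\mid\zeta_i,\zeta_k,v_k]=0.\tag{11}$$

Consider $H_\sigma-\chi_{ik}\varepsilon_{ik}$, and condition on the variables of at most two agents and on the link between them. If these agents are $i$ and $k$, the conditional mean is zero by the definition of $\chi_{ik}$. Otherwise it is zero by (11). These remainders are therefore uncorrelated unless their tetrads share at least three agents. It follows that

$$\hat\Psi_n-\hat\Gamma_n\theta_0=\frac8{n(n-1)}\sum_{i<k}\chi_{ik}\varepsilon_{ik}+\mathrm{Rem}_n,\qquad\mathbb E\|\mathrm{Rem}_n\|^2\le Cn^{-3}.$$

The summands are uncorrelated by (11), so the second moment of (10) is $O(n^{-2})$. This proves Theorem 4.1.

**Part 2: Limit distribution.** Up to $o_p(1)$, the statistic $n\,y'(\hat\theta_n-\theta_0)$ equals

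$$\frac2{n-1}\sum_{i<k}\kappa_{ik}w_{ik}(D_{ik}-p_{ik})+\frac2{n-1}\sum_{i<k}\kappa_{ik}(w_{ik}p_{ik}-\rho_i\rho_kM_{ik}).$$

Given all agent variables, the first sum has independent centered terms. By the strong law for U-statistics, its conditional variance converges almost surely to $\Sigma$. The same law, applied to $w_{ik}^2\mathbf 1[|w_{ik}|>z]$ for integer $z$, gives Lindeberg's condition. Its conditional law thus converges almost surely to $N(0,\Sigma)$.

The second sum is a function of the agent variables, so the two sums are asymptotically independent. By (11) it is $n$ times a degenerate U-statistic, and Fact B.4 gives its limit. ∎

### A.5 Proof of Theorem 4.2

Let $\mathcal D$ collect all $v_i$ and all cell memberships. Given $\mathcal D$, the weights are fixed and the $\zeta_i$ are independent, with laws that depend only on their cells. The constraints imply $R\ge1$. Put $V=Q+R^2$ and $d_{ik}=|w_{ik}|+|\rho_i\rho_k|$, so that $n^{-2}\sum d_{ik}^2\le2V$.

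**Part 1: A conditional risk bound.** Let $\bar H=m_n^{-1}\sum_\sigma H_\sigma$. I claim that

$$\mathbb E\left[\|\bar H\|^2\mid\mathcal D\right]\le CR^2V/n^2\le C\,\mathcal C_n/n^2.\tag{12}$$

Use the conditionally orthogonal decomposition $\bar H=\bar H_0+\sum_u\bar H_u+\bar H_*$, where $\bar H_0=\mathbb E[\bar H\mid\mathcal D]$ and $\bar H_u=\mathbb E[\bar H\mid\mathcal D,\zeta_u]-\bar H_0$.

The summands of $\bar H_*$ are conditionally uncorrelated unless their tetrads share at least two agents. Each tetrad does so with $O(n^2)$ others. Since $\|H_\sigma\|\le C|\rho_j\rho_l|d_{ik}$,

$$\mathbb E\left[\|\bar H_*\|^2\mid\mathcal D\right]\le Cn^{-6}\sum_\sigma\rho_j^2\rho_l^2d_{ik}^2\le CR^2V/n^2.$$

For the other terms, (2) gives $\mathbb E[\varepsilon_{ik}\mid\mathcal D,\zeta_1,\dots,\zeta_n]=\int_I\xi_{ik}\,dG_{ik}$. Hence

$$\mathbb E[H_\sigma\mid\mathcal D]=\rho_j\rho_l\int_I\xi_{ik}\,d\nu,$$

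where $\nu$ is a vector measure of total variation at most $C$ that depends only on the four cells. For $u\in\sigma$, the same formula holds for $\mathbb E[H_\sigma\mid\mathcal D,\zeta_u]$, with $\nu$ depending also on $\zeta_u$ and on the position of $u$.

Extend these expressions to quadruples with repeated indices. The added terms are bounded by a multiple of

$$\Xi=n^{-4}\sum_{\text{repeated}}|\rho_j\rho_l|\,d_{ik}\le CR\sqrt V/n.$$

This inequality follows from Cauchy–Schwarz in each of the cases $j=l$, $i=k$, and $\{j,l\}\cap\{i,k\}\ne\emptyset$.

Now sum within cells, using $\sum_{j\in c}\rho_j=n_c$ and the symmetry of $\xi$. With $\Xi_u$ the part of $\Xi$ that involves agent $u$,

$$\|\bar H_0\|\le C\sum_{c,c'}\|\bar\xi_{cc'}\|_\infty+C\Xi,$$

$$\|\bar H_u\|\le\frac Cn\sum_c\|\bar\xi_{uc}\|_\infty+\frac{C|\rho_u|}n\sum_{c,c'}\|\bar\xi_{cc'}\|_\infty+C\Xi_u.$$

Since $\sum_u\Xi_u\le4\Xi$, squaring and summing proves (12).

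**Part 2: The matrix $\hat\Gamma_n$.** Disjoint tetrads are conditionally independent, so the conditional variance of $\hat\Gamma_n$ is at most $CR^4/n$. Adding repeated indices as above shows that its conditional mean is

$$\sum_{c_1,\dots,c_4}\frac{n_{c_1}n_{c_2}n_{c_3}n_{c_4}}{n^4}\,\mathbb E\left[\tilde W_\sigma\tilde W_\sigma'\mid\text{cells }c_1,\dots,c_4\right]+O(R^2/n).$$

The first term converges to $\Gamma_0$. Because $R^5\le\mathcal C_n$, the bound $\mathcal C_n=O_p(n)$ implies $\hat\Gamma_n\to_p\Gamma_0$. In that case (10) and (12) give $\hat\theta_n-\theta_0=O_p(\mathcal C_n^{1/2}/n)$.

**Part 3: The size of the criterion.** It suffices to evaluate (8) at one feasible array. Start from the weights (7), with $w_{ii}=0$. Divide $\rho_i$ by its sample mean in the cell of $i$, and $w_{ij}$ by the product of the two corresponding means. These means tend to one, and the resulting array is feasible with probability tending to one. The rescaling multiplies $\xi_{ij}$ by a factor $1+o_p(1)$ that is constant on each pair of cells, so it can be ignored.

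The laws of large numbers give $R=O_p(1)$ and $n^{-2}\sum w_{ij}^2=O_p(1)$. The diagonal terms $\xi_{ii}$ contribute $O(R^2)$ to $Q$. For $i\ne j$, the class

$$\left\{\mathbf 1[i\in c,\,j\in c']\,\xi_{ij}(r):r\in I\right\}$$

is of VC type, with square-integrable envelope $|w_{ij}|+(b-a)|\rho_i\rho_j|$.

For the pair (4), this class is bounded and has mean zero. Thus $\sum_i\|\bar\xi_{ic}\|_\infty^2=O(n)$, and Fact B.3 gives $\|\bar\xi_{cc'}\|_\infty=O_p(n^{-1/2})$. Hence $\mathcal C_n=O_p(n)$.

For a balancing weight, the class is degenerate by (3), so Fact B.3 gives $\|\bar\xi_{cc'}\|_\infty=O_p(1/n)$. The one-variable bound in Fact B.3, applied conditionally on agent $i$, gives $\sum_i\|\bar\xi_{ic}\|_\infty^2=O_p(1)$. Hence $\mathcal C_n=O_p(1)$. ∎

## B Technical Appendix

### B.1 Results used without proof

**Fact B.1** (Paley and Wiener 1934, Theorem XII). If $F\in L^2(\mathbb R)$ is nonzero and $\hat F$ vanishes on a half-line, then $\int|\log|F(s)||/(1+s^2)\,ds<\infty$.

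**Fact B.2** (Nazarov 1993). There is an absolute constant $C$ such that, for $F\in L^2(\mathbb R)$ and sets $E,E'$ of finite measure,
$$\|F\|_2^2\le Ce^{C|E||E'|}\left(\int_{\mathbb R\setminus E}|F|^2+\int_{\mathbb R\setminus E'}|\hat F|^2\right).$$

**Fact B.3** (van der Vaart and Wellner 1996, Theorem 2.14.1; Sherman 1994, Corollaries 4 and 7). Let $Y_i$ be i.i.d., and let $\mathcal F$ be a pointwise measurable VC-type class of mean-zero functions with square-integrable envelope $F$.

- For functions of one variable, $\mathbb E\sup_{\mathcal F}|\sum_{i\le n}f(Y_i)|^2\le Cn\,\mathbb EF^2$, where $C$ depends only on the VC constants.
- For functions of two variables, $\sup_{\mathcal F}|\sum_{i\ne j}f(Y_i,Y_j)|=O_p(n^{3/2})$. This improves to $O_p(n)$ if the class is degenerate, meaning that each function has mean zero given either argument.

**Fact B.4** (Serfling 1980, Section 5.5.2). Let $U_n$ be a U-statistic of order two with a symmetric, degenerate, square-integrable kernel whose eigenvalues are $\lambda_k$. Then $nU_n\Rightarrow\sum_k\lambda_k(Z_k^2-1)$.

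### B.2 Lemmas for the lower bounds

Write $P^n$ for the law of the observed data on $n$ agents.

**Lemma B.1.** *There are $\epsilon_0>0$, $C<\infty$ and structures $P_\epsilon\in\mathcal P$, $0\le\epsilon\le\epsilon_0$, with $\theta_0=(\epsilon,0,\dots,0)'$ and the following property. For every probe $\psi$, every $n$, and all $|\epsilon-\epsilon'|\le\delta$,*
$$\mathrm{TV}(P_\epsilon^n,P_{\epsilon'}^n)\le C\delta\sqrt n\,(1+J(\psi))+\mathbb E\min\Big\{1,\;C\delta\Big(\sum_{i<j}\Delta_{ij}^2\Big)^{1/2}\Big\}.$$

*Proof.* **Step 1. The family.** With $x=(r-a)/(b-a)$, define on $I$

$$h_{k1}(r)=\sin2\pi kx,\qquad h_{k2}(r)=\cos2\pi kx-\cos2\pi x,\qquad k\ge1,$$

and extend these functions by zero. Each has integral zero and Lipschitz constant $O(k)$.

Let $Z_{ikl}$ be i.i.d. with density $\cos^2(\pi z/2)$ on $[-1,1]$, independent of all observed attributes. Put $B_i=\lambda\sum_{k,l}k^{-3}Z_{ikl}h_{kl}$. Let $G_0$ equal $0$ below $a$, $\frac14+\frac x2$ on $[a,b)$, and $1$ from $b$ on. With $W_{ij,1}$ the first coordinate of $W_{ij}$, set

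$$G_{ij}=G_0+W_{ij,1}\,(\epsilon\beta+B_i+B_j).\tag{13}$$

Choose $\lambda$ and $\epsilon_0$ so small that the second term has Lipschitz constant at most $1/\{4(b-a)\}$. That term vanishes outside $(a,b)$. So $G_{ij}$ is a distribution function on $I$, with values in $[\frac14,\frac34]$ on $[a,b)$. Its mean is $(a+b)/2-\epsilon W_{ij,1}$. Taking $A_i=-(a+b)/4$ therefore defines $P_\epsilon\in\mathcal P$.

**Step 2. Shifting the latent traits.** The function $\eta(s,\cdot)=\{\beta-\psi(s,\cdot)\}/2$ has integral zero and vanishes near $a$ and $b$. Its Fourier series on $I$ has no constant term, and its cosine coefficients sum to zero. Hence $\eta(s,\cdot)=\sum_{k,l}\alpha_{kl}(s)h_{kl}$, and Parseval's identity gives

$$\mathbb E\sum_{k,l}k^6\alpha_{kl}(v_1)^2\le C(1+J(\psi))^2.$$

Let $B_i^*=B_i+(\epsilon'-\epsilon)\eta(v_i,\cdot)$. Let $P^*$ be the law of the data when the link probabilities $p_{ij}^*$ are computed from (13) with $(\epsilon,B_i^*,B_j^*)$ and truncated to $[0,1]$.

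The laws $P^*$ and $P_\epsilon^n$ arise from the same linking rule. They differ only in that $Z_{ikl}$ is shifted by $(\epsilon'-\epsilon)k^3\alpha_{kl}(v_i)/\lambda$. The square root of the density of $Z_{ikl}$ has a derivative with squared $L^2$ norm $\pi^2/4$. A shift by $z$ thus costs at most $\pi^2z^2/4$ in squared Hellinger distance. This distance is subadditive over independent coordinates, so conditioning on the observed attributes gives

$$\mathrm{TV}(P^*,P_\epsilon^n)\le C\delta\sqrt n\,(1+J(\psi)).$$

**Step 3. The remaining difference in links.** At the point $v_{ij}$,

$$\epsilon'\beta+B_i+B_j=\epsilon\beta+B_i^*+B_j^*+\tfrac12(\epsilon'-\epsilon)\Delta_{ij}.$$

The link probabilities $p_{ij}$ under $P_{\epsilon'}$ therefore satisfy $|p_{ij}-p_{ij}^*|\le C\delta|\Delta_{ij}|$. They lie in $[\frac14,\frac34]$ whenever they differ from $p_{ij}^*$.

Given all agent variables, the Kullback–Leibler divergence of the links under $P^*$ from those under $P_{\epsilon'}$ is then at most $\frac{16}3\sum_{i<j}(p_{ij}-p_{ij}^*)^2$. Pinsker's inequality bounds $\mathrm{TV}(P^*,P_{\epsilon'}^n)$ by the second term in the statement. ∎

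**Lemma B.2.** *Suppose that $\delta_n\to0$ and that, for all large $n$, $\mathrm{TV}(P_\epsilon^n,P_{\epsilon'}^n)\le\frac12$ whenever $|\epsilon-\epsilon'|\le\delta_n$. Then every attainable rate is $O(1/\delta_n)$.*

*Proof.* Let $\hat\theta_n$ attain $\tau_n$, and suppose that $\tau_n\delta_n\to\infty$ along a subsequence. Along it, $q_n(\epsilon)=P_\epsilon(|\hat\theta_{n,1}-\epsilon|<\delta_n/2)$ tends to one for every $\epsilon$.

The events defining $q_n(\epsilon)$ and $q_n(\epsilon+\delta_n)$ are disjoint, so $q_n(\epsilon)+q_n(\epsilon+\delta_n)\le\frac32$. Integrate over $[0,\epsilon_0-\delta_n]$. Dominated convergence gives $2\epsilon_0\le\frac32\epsilon_0$, a contradiction. ∎

**Remark B.1.** Let $\iota$ be a Borel injection of the values of $B_i$ into $[0,1]$. For large $n$, add $n^{-3}\{\iota(B_i)+\iota(B_j)\}\beta$ to (13), and add $n^{-3}\iota(B_i)$ to $A_i$. This preserves $\theta_0$, makes $B_i$ a function of $A_i$, and changes $P_\epsilon^n$ by $O(1/n)$ in total variation. The two-point comparison above then gives the same bounds on worst-case rates in the model whose only unobserved trait is $A_i$.

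**Lemma B.3.** *Let $d=1$, $g(s,t)=|s-t|$ and $0<a<b$. There is a constant $C$ such that, for every $L\ge1$, some probe has $J(\psi)\le e^{CL}$ and satisfies $\Delta_{ij}=0$ whenever $|v_i|,|v_j|\le L$.*

*Proof.* Sums over $l$ run over positive odd integers, and constants do not depend on $L$. Let $N(u)=\sum_l\beta(\pi l/u)$. A Riemann sum shows that $N(u)/u\to1/(2\pi)$. So there is $u_0$ with $N\ge1$ on $[u_0,\infty)$, and each derivative of $N$ is $O(u)$ there.

**Step 1. A function with no low frequencies that equals one on $[-L,L]$.** Choose two smooth even cutoffs with values in $[0,1]$. The first, $\phi_1$, equals one on $[-L,L]$, vanishes outside $[-L-1,L+1]$, and has derivative bounds independent of $L$. The second, $\phi_2$, is fixed, has compact support, and equals one on $[-2u_0,2u_0]$. Let $\Pi$ multiply Fourier transforms by $\phi_2$.

By Fact B.2, $\int_{|s|>L+1}|\Pi F|^2\ge e^{-CL}\|\Pi F\|_2^2$ for all $F\in L^2$. The operator $\phi_1\Pi$ therefore has squared norm at most $1-e^{-CL}$. Its Neumann series gives a real, even solution of

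$$F_0=\phi_1\cdot(1+\Pi F_0),\qquad\|F_0\|_2\le e^{CL}.$$

Since $\phi_2$ has compact support, each derivative of $\Pi F_0$ is bounded by a constant times $\|F_0\|_2$. Thus $F_0$ is smooth and supported in $[-L-1,L+1]$, and each of its derivatives is $O(e^{CL})$.

The function $F=F_0-\Pi F_0$ equals one on $[-L,L]$. Its transform $\hat F=(1-\phi_2)\hat F_0$ is a Schwartz function that vanishes on $[-2u_0,2u_0]$.

**Step 2. The probe.** Let $H=\hat F/(\pi N)$ on $(2u_0,\infty)$ and $H=0$ on $(0,2u_0]$. Then $H$ is smooth, and it and all its derivatives decrease rapidly. Integration by parts in $\hat F_0$ gives $|H^{(j)}(u)|\le e^{CL}u^{-6}$ for $j\le3$. For $|s|\le L$, define

$$\psi(s,r)=\beta(r)\sum_l\frac{\pi l}{r^2}\,H\!\left(\frac{\pi l}r\right)\cos\!\left(\frac{\pi ls}r\right),$$

and put $\psi(s,\cdot)=\beta$ for $|s|>L$. Termwise differentiation gives $J(\psi)\le e^{CL}$.

For $|s|\le L$, substituting $u=\pi l/r$ in each term yields

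$$\int\psi(s,r)\,dr=\int_0^\infty N(u)H(u)\cos(us)\,du=F(s)=1.$$

Finally, each cosine changes sign when $s$ is replaced by $s\pm r$, because $l$ is odd. Hence $\psi(s,|s-t|)+\psi(t,|s-t|)=0$ for $|s|,|t|\le L$. ∎
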